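\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Ai}{Ai}
\numberwithin{equation}{section}

\begin{document}
\title{Plancherel-Rotach formulae of real order and the breakdown of the Fuss-Catalan zero distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract} For integer \(r\), the polynomials \(\sum_k\binom nk(-x)^k/(k!)^r\) are, up to a constant, the average characteristic polynomials of Hermitian products built from \(r\) Ginibre matrices. We determine how far Neuschel's Plancherel-Rotach formula and Fuss-Catalan zero distribution extend to fixed real \(r>0\). There are two thresholds, \(1\) and the root \(r_0=0.27846\ldots\) of \(re^{r+1}=1\). The formula holds on the whole open Fuss-Catalan interval for \(r\ge1\), on an explicit proper subinterval for \(r_0<r<1\), and nowhere for \(r\le r_0\). For \(r<1\) the limit distribution of the rescaled zeros still has the Fuss-Catalan moments, but part or all of its mass lies on a curve of Szeg\H{o} type. We describe it by elementary functions and count the real zeros up to a bounded error. Their number stays bounded exactly when \(r\le r_0\).

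\section{Introduction}

The squared singular values of a product of independent complex Ginibre matrices form a determinantal point process with a hypergeometric average characteristic polynomial (see \cite{AIK}, \cite{KZ}). This polynomial still makes sense, although the matrix model does not, when the factors are given real multiplicities. Throughout the paper we fix real numbers \(r_1,\ldots,r_m>0\) and \(-1<\nu_1<\ldots<\nu_m\), we put
\[r=\sum_{j=1}^m r_j,\qquad \nu=\sum_{j=1}^m r_j\nu_j,\qquad \beta=\nu_1+1,\]
and we consider
\begin{equation}\label{DefF}
F_n(x)=\sum_{k=0}^n\binom nk\psi(k)(-x)^k,\qquad \psi(s)=\prod_{j=1}^m\Gamma(s+\nu_j+1)^{-r_j}.
\end{equation}
If all parameters are integers, then \(F_n\) belongs to a product of \(r\) matrices, \(r_j\) of which have \(n+\nu_j\) rows. For \(0<\varphi<\frac{\pi}{r+1}\) let
\begin{align*}
a(\varphi)&=\frac{\sin(r+1)\varphi}{\sin r\varphi},&
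\rho(\varphi)&=\frac{(\sin(r+1)\varphi)^{r+1}}{\sin\varphi\,(\sin r\varphi)^r},\\
f(\varphi)&=(r+1)\varphi-ra(\varphi)\sin\varphi,&
\ell(\varphi)&=ra(\varphi)\cos\varphi+\log\frac{\sin r\varphi}{\sin\varphi}.
\end{align*}
The function \(\rho\) parameterizes \((0,x^\ast)\), where \(x^\ast=(r+1)^{r+1}/r^r\). For integer parameters Neuschel \cite{N} proved that, with \(w=a(\varphi)e^{i\varphi}\),
\begin{align}\nonumber
F_n(n^r\rho(\varphi))={}&\frac{2(-1)^ne^{n\ell(\varphi)}}{(2\pi)^{r/2}(na(\varphi))^{r/2+\nu}\,|r+1-rw|^{1/2}}\\\label{PR}
&\times\Big\{\cos\Big(nf(\varphi)+\big(\tfrac r2+\nu\big)\varphi+\tfrac12\arg(r+1-rw)\Big)+o(1)\Big\},
\end{align}
as \(n\to\infty\). He deduced that the zeros of \(F_n(n^rx)\) follow the Fuss-Catalan distribution \(\mu_r\), whose moments are \(\frac1{rk+1}\binom{rk+k}{k}\).

Both (\ref{PR}) and \(\mu_r\) are meaningful for every real \(r>0\) (see \cite{M}, \cite{FL}), so one may ask how far these results extend. The closest work is that of Kabluchko and Marynych \cite{KM} on the case \(\psi(k)=(k!)^{-r}\). For real \(r\ge1\) they show that all zeros are positive and have the limit distribution \(\mu_r\). For \(0<r<1\) they show that the number of nonreal zeros tends to infinity. To our knowledge neither the growth rate of this number nor the location of the zeros has been determined. The methods which read off the zero distribution from the coefficients (see, e.g., \cite{JKM}, \cite{VA}) are designed for real zeros, and the \(r\)-fold integral of \cite{N} needs an integer \(r\).

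The answer involves the number
\[r_0=0.27846\ldots,\qquad r_0e^{r_0+1}=1.\]
For \(r_0<r<1\) the function \(\ell\) has exactly one zero \(\varphi_c\). In Theorem \ref{Range} we show that (\ref{PR}) holds for all \(\varphi\) if \(r\ge1\), that it holds for \(\varphi<\varphi_c\) and fails for \(\varphi>\varphi_c\) if \(r_0<r<1\), and that it fails for all \(\varphi\) if \(r\le r_0\). These failures are by an exponentially large factor. In Theorem \ref{WA} we find the limit distribution of the zeros. For \(r<1\), the level curve through the origin of the logarithmic potential of \(\mu_r\) is a Jordan curve, and the mass of \(\mu_r\) which it encloses is swept onto it. This leaves all moments unchanged. Finally, Theorem \ref{Count} gives the number \(N_n\) of real zeros for \(r<1\). For \(\psi(k)=(k!)^{-r}\) it reads
\[N_n=\begin{cases}\dfrac{f(\varphi_c)}{\pi}\,n+\dfrac{\tan\varphi_c}{\pi}\Big(\big(1+\tfrac r2\big)\log n+(1+r)\log\log n\Big)+O(1)&\text{if } r_0<r<1,\\[2mm] O(1)&\text{if } 0<r\le r_0.\end{cases}\]

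The proofs use a N\"orlund-Rice integral (see \cite{FS}). For integer parameters this integral appears in \cite{KZ}, and its phase function is studied in \cite{LWZ}. For real parameters the saddle points of \cite{N} compete with a branch point of \(\psi\). A branch point term of the same shape is known for the Le Roy function (see \cite{BS}). That two competing terms produce a curve of zeros goes back to Szeg\H{o} \cite{Sz}, and limit sets made of a loop and an interval also occur for Laguerre polynomials with varying negative parameters (see \cite{KMcL}).

\section{Auxiliary Results}

Besides the ordinary method of saddle points we need the following theorem of Chester, Friedman and Ursell (see \cite{CFU} and \cite{W}, Chapter VII). It is used only for counting real zeros.

\begin{theorem}\label{CFU}
Let \(S(w,x)\) be holomorphic near a real point \((w^\ast,x^\ast)\), let \(q(w)\) be holomorphic near \(w^\ast\), and let both be real for real arguments. Suppose that at this point \(S_w=S_{ww}=0\), \(S_{www}<0\), \(S_{wx}>0\) and \(q>0\). Let \(\gamma\) be a short upward path formed by the arcs of steepest descent of \(S(\cdot,x^\ast)\) which leave \(w^\ast\) at the angles \(\pm2\pi/3\). Then, uniformly for complex \(x\) near \(x^\ast\),
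\[\frac1{2\pi i}\int_\gamma q\,e^{nS}dw=n^{-1/3}e^{n\xi}\Big\{\big(p+O(n^{-1})\big)\Ai(n^{2/3}\zeta)+O(n^{-1/3})\Ai'(n^{2/3}\zeta)\Big\}.\]
Here \(\xi,\zeta,p\) are holomorphic in \(x\) and real for real \(x\), we have \(\zeta(x^\ast)=0\), \(\zeta'(x^\ast)>0\), \(p(x^\ast)>0\), and the critical values of \(S(\cdot,x)\) near \(w^\ast\) are \(\xi\pm\frac23\zeta^{3/2}\).
\end{theorem}

\begin{remark}
The error bounds depend on \(q\) only through its supremum on a fixed disc. Hence \(q\) may be multiplied by a holomorphic factor \(1+O(1/n)\).
\end{remark}

Next we study the saddle point equation \(w^{r+1}=x(w-1)\) of \cite{N} for real \(r>0\). Logarithms and powers of \(w\), \(w-1\) and \(x\) are principal, we write \(w=u+iv\), and \(c,C\) denote positive constants independent of \(n\). Let
\[w^\ast=\frac{r+1}r,\qquad \lambda(w)=(r+1)\log w-\log(w-1),\qquad \Psi(w)=rw-\log(w-1),\]
and let \(D=\{te^{i\varphi}: |\varphi|<\frac\pi{r+1},\ 0<t<a(\varphi)\}\), where \(a(0)=w^\ast\).

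\begin{lemma}\label{Map}
The function \(x=w^{r+1}/(w-1)\) maps \(D\) conformally onto \((\mathbb C\cup\{\infty\})\setminus[0,x^\ast]\), and \(D\subset\{u<w^\ast\}\). The inverse \(w(x)\) has the boundary values \(w_\pm=a(\varphi)e^{\pm i\varphi}\) at \(\rho(\varphi)\mp i0\). The function \(U(x)=\Re\Psi(w(x))\) extends continuously to \(\mathbb C\), and
\[U(x)=r+\int\log|x-t|\,d\mu_r(t),\qquad U(\rho(\varphi))=\ell(\varphi),\qquad \mu_r([\rho(\varphi),x^\ast])=\frac{f(\varphi)}\pi.\]
\end{lemma}

\begin{proof}
We have \(\lambda'(w)=r(w-w^\ast)/(w(w-1))\), and on the upper edges of \((-\infty,0)\), \((0,1)\), \((1,\infty)\) the function \(\Im\lambda\) equals \(r\pi\), \(-\pi\), \(0\). Thus \(\lambda\) is the Schwarz-Christoffel map of the upper half-plane onto the strip \(-\pi<\Im y<r\pi\) slit along \([\log x^\ast,\infty)\). On a ray \(\arg w=\varphi\in(0,\pi)\) the argument of \(w-1\) decreases from \(\pi\) to \(\varphi\). If \(\varphi<\frac\pi{r+1}\), the law of sines shows that it equals \((r+1)\varphi\) for \(|w|=a(\varphi)\), where \(|w-1|=\sin\varphi/\sin r\varphi\). So \(\lambda\) maps the upper half of \(D\) onto \(-\pi<\Im y<0\), and the mapping properties follow by exponentiation and reflection. For \(u\ge w^\ast\) and \(v>0\) we have
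\begin{equation}\label{Right}
\Im\lambda(w)>\arctan\frac{(r+1)v}{u}-\arctan\frac v{u-1}\ge0,
\end{equation}
so these points do not belong to \(D\).

From \(\Psi'=w\lambda'\) we obtain
\begin{equation}\label{Der}
x\frac{d}{dx}\Psi(w(x))=w(x).
\end{equation}
Moreover, \(\Psi(w_\pm)=\ell(\varphi)\mp if(\varphi)\). Hence \(U\) is continuous, it is harmonic off \([0,x^\ast]\), and by (\ref{Der}) its Riesz measure has the density \(\Im w_+/(\pi x)=-\frac1\pi\frac{df}{dx}\) on \((0,x^\ast)\). By continuity the endpoints carry no mass. As \(U(x)=\log|x|+r+o(1)\) at infinity, this is a probability measure with potential \(U-r\) and Stieltjes transform \(w(x)/x\). Lagrange inversion of \(w=1+w^{r+1}/x\) shows that its moments are those of \(\mu_r\).
\end{proof}

\begin{lemma}\label{Level}
If \(r\ge1\), then \(U>0\) on \(\mathbb C\setminus\{0\}\). If \(r<1\), then \(U\) has a unique positive zero \(x_c\), the set \(\Sigma=\{U=0\}\) is a Jordan curve which meets \(\mathbb R\) only at \(0\) and \(x_c\), and \(\Omega=\{U<0\}\) is its interior. The difference \(x^\ast-x_c\) has the sign of \(r-r_0\), and for \(r_0<r<1\) we have \(x_c=\rho(\varphi_c)\) with \(\varphi_c<\pi/2\). In all cases the set \(E=\{U>0\}\setminus[0,x^\ast]\) is connected and contains the negative axis.
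\end{lemma}

\begin{proof}
For \(x=e^{\sigma-i\alpha}\) with \(0\le\alpha\le\pi\), formula (\ref{Der}) gives \(\partial_\sigma U=\Re w\) and \(\partial_\alpha U=\Im w\). So \(U\) is strictly increasing in \(|\arg x|\). We have \(U(0)=0\), and \(U>0\) on the negative axis, where \(0<w<1\). In particular \(E\) is connected. On the positive axis \(\Re w<0\) holds exactly for \(x=\rho(\varphi)\) with \(\varphi>\pi/2\), and such \(\varphi\) exist only if \(r<1\). Hence \(U\) increases on \((0,\infty)\) if \(r\ge1\). If \(r<1\), it decreases up to \(\rho(\pi/2)\) and then increases to infinity, which gives \(x_c\). Each circle \(|x|=R\) with \(0<R<x_c\) now contains exactly two zeros of \(U\). They are conjugate, depend continuously on \(R\), and merge at \(x_c\) as \(R\to x_c\), while \(U>0\) for \(|x|>x_c\). Finally, \(U(x^\ast)=\Psi(w^\ast)=r+1+\log r\).
\end{proof}

For \(x=e^y\), \(y=\sigma-i\alpha\), we introduce the phase function
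\[S(w)=(y+r)w-(r+1)w\log w+(w-1)\log(w-1),\qquad h=\Re S.\]
We have \(S'=y-\lambda\), and \(S=\Psi\) at a saddle point. Furthermore,
\begin{equation}\label{Refl}
h(\overline w)=h(w)-2\alpha\Im w.
\end{equation}

\begin{lemma}\label{Path}
Let \(0\le\alpha<\pi\) and \(w_0=w(x-i0)\). There is a path \(\gamma\) from a point \(b>1\) to a point \(-t<0\), lying in the upper half-plane apart from its endpoints, on which \(h\) attains its maximum \(U(x)\) exactly at \(w_0\). Near \(w_0\) it is a path of steepest descent. If \(x\in[x^\ast,\infty)\), then \(b=w_0\).
\end{lemma}

\begin{proof}
On the upper edge of the real axis we have
\[\Im S(u)=\begin{cases}-\pi-(\alpha+r\pi)u&\text{if }u\le0,\\ -\pi+(\pi-\alpha)u&\text{if }0\le u\le1,\\ -\alpha u&\text{if }u\ge1.\end{cases}\]
Consider a curve of steepest descent which starts at \(w_0\) and runs in the upper half-plane. Its direction is \(-\overline{S'}\), and \(\Im S\) has the constant value \(d=\Im\Psi(w_0)\) on it. Since \(\lambda\) is injective, the curve meets no further saddle point. So it leaves every compact subset of the half-plane, and two such curves cannot meet. For large \(|w|\) we have \(S'=-r\log|w|+O(1)\). Therefore \(u\to+\infty\) on the curve if it tends to infinity, and
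\begin{equation}\label{Mono}
v\mapsto\Im S(u+iv)\ \text{ decreases strictly from }-\alpha u\ \text{ for every large }u.
\end{equation}

Suppose first that \(x\notin[x^\ast,\infty)\). Then \(w_0\) is a simple saddle point in the open half-plane, and two descending curves start there. Clearly \(d>-\pi\). By (\ref{Der}), \(d\) increases strictly with \(\sigma\), and it tends to \(-\alpha\) as \(\sigma\to\infty\) (as \(\sigma\to\log x^\ast\) if \(\alpha=0\)). Thus \(-\pi<d<-\alpha\). So the real solutions of \(\Im S=d\) are one point \(-t<0\), one point in \((0,1)\) and, if \(\alpha>0\), one point \(b>1\). The cluster set of each curve is connected, so the curve converges to one of these points or to infinity. The point in \((0,1)\) is excluded, because there \(-\overline{S'}\) has the imaginary part \(\pi-\alpha>0\). At \(-t\) and at \(b\) we have \(\Im S'\ne0\), so each of them receives at most one curve.

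If \(\alpha>0\), then (\ref{Mono}) excludes infinity, and the two curves form \(\gamma\). If \(\alpha=0\), then (\ref{Mono}) allows at most one curve to tend to infinity. Hence one does, and the other ends at \(-t\). We stop the first curve at a point with \(u>w^\ast\) and continue vertically down to the real axis. On this segment \(h\) still decreases, since \(\partial_vh=\Im\lambda>0\) by (\ref{Right}).

Now let \(x\ge x^\ast\), so that \(1<w_0\le w^\ast\) and \(d=0\). One descending curve enters the half-plane, at the angle \(\pi/2\) if \(x>x^\ast\) and \(2\pi/3\) if \(x=x^\ast\). Near a noncritical point of \((1,\infty)\) the set \(\Im S=0\) is the real axis. At \(1\) and at the critical points in \((1,\infty)\) we have \(h\ge h(w_0)\). So the curve has no cluster point in \([1,\infty)\). By (\ref{Mono}) it does not tend to infinity, and therefore it ends at \(-1/r\).
\end{proof}

We come to the integral representation. The function \(\psi\), taken positive on \((-\beta,\infty)\), is holomorphic off \((-\infty,-\beta]\) and continuous up to both edges of this cut. The residue of
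\[G_n(s)=\frac{n!\,\psi(s)n^{rs}e^{ys}}{s(1-s)\cdots(n-s)}=-\frac{n!\,\Gamma(-s)}{\Gamma(n+1-s)}\psi(s)n^{rs}e^{ys}\]
at \(s=k\) is the \(k\)-th term of \(F_n(n^rx)\). Let \(\gamma\) be any path in the upper half-plane from \(b>1\) to \(-t\), where \(nt>\beta\). Let \(\tilde\gamma\) be the union of \(\gamma\) and its mirror image, oriented from \(-t-i0\) to \(-t+i0\). Closing \(n\tilde\gamma\) along the two edges of the cut, we obtain
\begin{equation}\label{Split}
F_n(n^rx)=I_n(x)+J_n(x),
\end{equation}
where
\[I_n=\frac n{2\pi i}\int_{\tilde\gamma}G_n(nw)\,dw,\qquad
J_n=-\frac1\pi\int_\beta^{nt}\frac{n!\,\Gamma(\tau)}{\Gamma(n+1+\tau)}\,\frac{\Im\psi(-\tau+i0)}{n^{r\tau}e^{y\tau}}\,d\tau.\]
By Stirling's formula, locally uniformly for \(w\notin(-\infty,1]\),
\begin{equation}\label{St}
nG_n(nw)=\frac{(-1)^n\sqrt{2\pi n}\;e^{nS(w)}}{(2\pi)^{r/2}(nw)^{r/2+\nu}\sqrt w\sqrt{w-1}}\big(1+O(1/n)\big).
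\end{equation}
Using also the reflection formula for the factors of \(\psi\), we get for large \(n\)
\begin{equation}\label{Bound}
|G_n(nw)|\le n^Ce^{nh(w)}
\end{equation}
on compact subsets of \(\mathbb C\setminus[0,1]\), the edges of the cut included. Both estimates are uniform in \(y\). We put
\[B_n(x)=\frac{(n^{r+1}x)^{-\beta}}{((r+1)\log n)^{1+r_1}},\qquad
\kappa=\frac{\Gamma(\beta)}{\Gamma(-r_1)}\prod_{j=2}^m\Gamma(\nu_j-\nu_1)^{-r_j}.\]
If \(r<1\), then \(0<r_1<1\), and so \(\kappa<0\).

\begin{lemma}\label{Cut}
Let \(\gamma\) be the path of Lemma \ref{Path} for a point \(x_0\). Then, uniformly in a complex neighborhood of \(x_0\),
\[J_n(x)=B_n(x)(\kappa+o(1))+O\big(e^{n(U(x_0)-c)}\big).\]
\end{lemma}

\begin{proof}
Write \(Z=n^{r+1}x\), and fix \(\tau_0\in(\beta,\beta+1)\) with \(\tau_0<\nu_2+1\) if \(m\ge2\). On \([\beta,\tau_0]\) we have \(n!/\Gamma(n+1+\tau)=n^{-\tau}(1+O(1/n))\) and
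\[\Im\psi(-\tau+i0)=\sin(\pi r_1)\,(\tau-\beta)^{r_1}\,\Gamma(1+\beta-\tau)^{-r_1}\prod_{j=2}^m\Gamma(\nu_j+1-\tau)^{-r_j}.\]
By Watson's lemma and \(\Gamma(1+r_1)\sin(\pi r_1)=-\pi/\Gamma(-r_1)\), this interval contributes
\begin{equation}\label{Watson}
Z^{-\beta}(\log Z)^{-1-r_1}(\kappa+o(1)),
\end{equation}
whenever \(n\) and \(|Z|\) both tend to infinity. For \(x\) near \(x_0\) this is \(B_n(x)(\kappa+o(1))\).

The function
\[s\mapsto h(-s)=-(\sigma+r)s+(r+1)s\log s-(1+s)\log(1+s)\]
is convex, and it is negative for small \(s>0\). Choose \(t'\in(0,t)\) such that \(h(-t')<0\) and \((r+1)(1+\log t')<\sigma-1\) for \(x\) near \(x_0\). For \(\tau\ge\beta\) we have \(\Gamma(n+1+\tau)\ge n!\,n^\tau\) and \(|\psi(-\tau+i0)|\le C\tau^C\Gamma(\tau)^r\). Hence the integrand of \(J_n\) is \(O(\tau^{(r+1)\tau}|Z|^{-\tau})\). On \([\tau_0,nt']\) the logarithmic derivative of this bound is at most \(-1\), so this interval contributes \(O(|Z|^{-\tau_0})\). On \([nt',nt]\) we use (\ref{Bound}) and convexity. As \(h(-t')<0\) and \(h(-t)<U(x_0)\), this part is \(O(e^{-cn})+O(e^{n(U(x_0)-c)})\).
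\end{proof}

The last lemma covers all scales near the origin.

\begin{lemma}\label{Hard}
If \(r<1\), there is an \(\epsilon>0\) such that the number of zeros of \(F_n(n^rx)\) in \([0,\epsilon]\) is bounded.
\end{lemma}

\begin{proof}
Let \(x\le\epsilon<1\) and \(Z=n^{r+1}x\ge1\). We use (\ref{Split}) for the polygon \(\gamma\) with vertices \(2\), \(2+iv_0\), \(-\tau_0/n+iv_0\), \(-\tau_0/n\), where \(v_0=1-r\). Then \(J_n\) is given by (\ref{Watson}).

On the last side we have \(s=nw=-\tau_0+i\eta\) with \(0\le\eta\le nv_0\). The identity \(|\Gamma(A)/\Gamma(A-i\eta)|^2=\prod_{k\ge0}(1+\eta^2/(A+k)^2)\) and Stirling's formula give
\[\frac{n!}{|\Gamma(n+1-s)|}\le n^{-\tau_0}e^{\eta^2/(2n)}\le n^{-\tau_0}e^{(1-r)\eta/2},\qquad|\Gamma(-s)\psi(s)|\le C(1+\eta)^Ce^{-(1-r)\pi\eta/2}.\]
So this side contributes \(O(Z^{-\tau_0})\). Next, \(h(iv)\) does not depend on \(x\), it vanishes at \(v=0\), and its derivative \(\arctan v-(1-r)\pi/2\) is negative on \([0,v_0]\). Thus \(h(iv_0)<0\). Since \(x\) enters \(h\) only through the term \(u\log x\), we can choose \(\epsilon\) so that \(h\le-c\) on the other two sides wherever \(u\ge0\). For \(-\tau_0/n\le u<0\) we lose at most a factor \(Cx^{-\tau_0}\le Cn^{(r+1)\tau_0}\). By (\ref{Bound}) these sides contribute \(O(e^{-cn})\), which is \(O(Z^{-\tau_0})\).

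As \(\kappa\ne0\), there is an \(M\) such that for large \(n\) no zero satisfies \(M\le Z\le\epsilon n^{r+1}\). Finally, \(F_n(Z/n)\) converges locally uniformly to the nonzero entire function \(\sum_k\psi(k)(-Z)^k/k!\). By Hurwitz's theorem the number of zeros with \(0\le Z\le M\) is bounded.
\end{proof}

\section{Main Results}

We begin with an asymptotic formula in the complex plane which contains both competing terms. Let
\[A_n(w)=\frac{1}{(2\pi)^{r/2}(nw)^{r/2+\nu}\sqrt{r+1-rw}}\left(\frac{e^{rw}}{1-w}\right)^n,\]
where the square root is principal. By Lemma \ref{Map} its argument has positive real part on \(D\).

\begin{theorem}[Strong asymptotics]\label{Strong}
Let \(r>0\) and let \(F_n\) be defined by (\ref{DefF}). Locally uniformly on \(\mathbb C\setminus[0,x^\ast]\) we have
\begin{equation}\label{Outer}
F_n(n^rx)=A_n(w(x))\big(1+O(1/n)\big)+B_n(x)(\kappa+o(1)).
\end{equation}
Every point of \((0,x^\ast)\) has a complex neighborhood in which, uniformly,
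\begin{equation}\label{Inner}
F_n(n^rx)=\sum_{\pm}A_n(w_\pm(x))\big(1+O(1/n)\big)+B_n(x)(\kappa+o(1)),
\end{equation}
where \(w_\pm\) are continued analytically. Near the negative axis the term with \(B_n\) is negligible, so its branch does not matter.
\end{theorem}

\begin{proof}
It suffices to work near a fixed point \(x_0\) with \(\Im x_0\le0\).

First let \(x_0<0\). We have \(F_n(n^rx)=\sum_kT(k)\), where \(T(s)=\binom ns\psi(s)(-n^rx)^s\). Near \((0,1)\) Stirling's formula gives
\[T(nw)=\frac{e^{n\tilde S(w)}(1+O(1/n))}{(2\pi)^{r/2}(nw)^{r/2+\nu}\sqrt{2\pi nw(1-w)}},\]
\[\tilde S(w)=(\log(-x)+r)w-(r+1)w\log w-(1-w)\log(1-w),\]
and \(|T(k)|\le n^C|e^{n\tilde S(k/n)}|\) for \(0\le k\le n\). For \(x=x_0\) the function \(\tilde S\) is strictly concave on \([0,1]\) with its maximum at \(w(x_0)\). Take a small square centered at this point on which \(|\tilde S'|<\pi\), dilate it by \(n\), and move its vertical sides to the nearest half-integers \(k_1,k_2\). Let \(C_\pm\) be the upper and lower halves of its boundary, oriented from \(k_1\) to \(k_2\). The residue theorem yields
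\[\sum_{k_1<k<k_2}T(k)=\int_{k_1}^{k_2}T(s)\,ds+\sum_\pm\int_{C_\pm}\frac{T(s)\,ds}{e^{\mp2\pi is}-1}.\]
The denominators have modulus at least \(ce^{2\pi|\Im s|}\). So the integrals over \(C_\pm\) and the omitted terms are exponentially smaller than \(e^{nU(x)}\), for \(x=x_0\) and by continuity for \(x\) near \(x_0\). We have \(\tilde S''=-(r+1-rw)/(w(1-w))\), and the saddle point method applied to the first integral gives (\ref{Outer}).

For all other \(x_0\ne0,x^\ast\) we use (\ref{Split}) with the path of Lemma \ref{Path}. By (\ref{Refl}), the maximum of \(h\) on \(\tilde\gamma\) is attained only at \(w_0\), unless \(0<x_0<x^\ast\), when it is attained exactly at \(w_0\) and \(\overline{w_0}\). These saddle points are simple, as \(S''=(r+1-rw)/(w(w-1))\). For \(x\) near \(x_0\) we deform the path inside small discs so that it passes through the displaced saddle points. By (\ref{St}) and (\ref{Bound}), each of them contributes \(\pm A_n(w)(1+O(1/n))\) to \(I_n\), with a sign independent of \(x\) and \(n\), and the rest of the path is negligible. Together with Lemma \ref{Cut} this proves (\ref{Outer}) and (\ref{Inner}) up to these signs.

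If \(U(x_0)<0\), the saddle terms are exponentially small and their signs are irrelevant. On the set \(E\) of Lemma \ref{Level} the quotient \(F_n(n^rx)/A_n(w(x))\) converges to a locally constant sign. This sign is \(+\), because \(E\) is connected and contains the negative axis. If \(U(x_0)\ge0\), every neighborhood of \(x_0\) contains points of \(E\) in the lower half-plane, and there the saddle point near \(w_0\) dominates by (\ref{Der}). So its sign is \(+\). For \(0<x_0<x^\ast\) the other sign follows by conjugation.
\end{proof}

\begin{theorem}[Range of the Plancherel-Rotach formula]\label{Range}
Let \(0<\varphi<\frac\pi{r+1}\).
\begin{enumerate}
\item[(i)] If \(r\ge1\), or if \(r_0<r<1\) and \(\varphi<\varphi_c\), then (\ref{PR}) holds with \(O(1/n)\) in place of \(o(1)\).
\item[(ii)] If \(0<r\le r_0\), or if \(r_0<r<1\) and \(\varphi>\varphi_c\), then (\ref{PR}) is false. Its right-hand side is exponentially small, whereas
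\[F_n(n^r\rho(\varphi))=\frac{\kappa+o(1)}{(n^{r+1}\rho(\varphi))^{\beta}\,((r+1)\log n)^{1+r_1}},\qquad\kappa<0.\]
\end{enumerate}
Both statements are locally uniform in \(\varphi\).
\end{theorem}

\begin{proof}
For \(x=\rho(\varphi)\) the sum \(A_n(w_+)+A_n(w_-)\) is the main term of (\ref{PR}), because \(\Psi(w_\pm)=\ell\mp if\). By Lemmas \ref{Map} and \ref{Level} we have \(\ell(\varphi)>0\) in case (i) and \(\ell(\varphi)<0\) in case (ii). Since \(\log|B_n|=O(\log n)\), both claims follow from (\ref{Inner}).
\end{proof}

\begin{remark}
The two terms are compared by
\begin{equation}\label{L}
\left|\frac{A_n(w)}{B_n(x)}\right|\asymp e^{n\Re\Psi(w)+L_n},\qquad L_n=\Big((r+1)\beta-\frac r2-\nu\Big)\log n+(1+r_1)\log\log n.
\end{equation}
So at the remaining point \(\varphi=\varphi_c\), formula (\ref{PR}) holds if and only if \((r+1)\beta\ge\frac r2+\nu\). This is always the case for \(m=1\).
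\end{remark}

We now turn to the zeros. For \(r<1\) let \(u_c=\Re w(x_c-i0)\). Thus \(u_c=a(\varphi_c)\cos\varphi_c\) if \(r>r_0\), and \(u_c\) is the smallest root of \(e^{ru}=u-1\) if \(r\le r_0\).

\begin{theorem}[Asymptotic zero distribution]\label{WA}
For every \(r>0\) the normalized zero counting measures of \(F_n(n^rx)\) converge weakly to
\[\mu=\frac1{2\pi}\Delta\max(U,0).\]
Every neighborhood of the support of \(\mu\) contains all zeros for large \(n\), and
\[\int x^k\,d\mu(x)=\frac1{rk+1}\binom{rk+k}k,\qquad k=0,1,2,\ldots\]
If \(r\ge1\), then \(\mu=\mu_r\). If \(r_0<r<1\), then \(\mu\) is the sum of the restriction of \(\mu_r\) to \([x_c,x^\ast]\) and a measure of mass \(1-f(\varphi_c)/\pi\) on \(\Sigma\). If \(r\le r_0\), then \(\mu\) is carried by \(\Sigma\). For \(r<1\) the lower half of \(\Sigma\) is parameterized by
\[x(u)=\frac{(u+iv(u))^{r+1}}{u-1+iv(u)},\qquad v(u)=\sqrt{e^{2ru}-(1-u)^2},\qquad0\le u\le u_c,\]
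and the arc from \(0\) to \(x(u)\), as well as its mirror image, has the mass
\begin{equation}\label{Mass}
\frac1{2\pi}\Big(rv(u)+\arccos\big((1-u)e^{-ru}\big)\Big).
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{Strong} we have \(F_n(n^rx)/A_n(w(x))\to1\) locally uniformly on \(E\). If \(r<1\), we also have \(F_n(n^rx)/B_n(x)\to\kappa\ne0\) locally uniformly on \(\Omega\). At \(x^\ast\), if it lies in \(\Omega\), this follows from the maximum principle. Since \(1/(1-w)=-x/w^{r+1}\), the function \(A_n(w(x))\) has winding number \(n\) on a fixed large circle. So for large \(n\) all zeros lie inside this circle. They accumulate only on the complement \(K\) of \(E\cup\{U<0\}\), which is compact and has area zero.

Off \(K\) we have \(\frac1n\log|F_n(n^rx)|\to\max(U,0)\), and the modulus \(n^{rn}\psi(n)\) of the leading coefficient is \(e^{rn+o(n)}\). Hence every weak limit point of the counting measures has the potential \(\max(U,0)-r\) almost everywhere, and so it equals \(\mu\). Near infinity this is the potential of \(\mu_r\), which gives the moments. For \(r\ge1\) it is the potential of \(\mu_r\) everywhere.

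Let \(r<1\). Then \(\mu\) vanishes on \(\Omega\) and agrees with \(\mu_r\) outside \(\overline\Omega\). It has no atoms, as its potential is finite. The lower half of \(\Sigma\) corresponds to a simple arc from \(0\) to \(w(x_c-i0)\) on which \(v\ge0\) and \(|w-1|=e^{ru}\). This arc is therefore the graph of \(v(u)\) over \([0,u_c]\). Off the real axis \(U\) is harmonic with nonvanishing gradient, so on \(\Sigma\) we have
\[d\mu=\frac1{2\pi}|\nabla U|\,|dx|=\frac1{2\pi}|d\,\Im\Psi|,\]
and \(\Im\Psi\) is monotone along the arc. Since \(\Im\Psi+\pi=rv+\arccos((1-u)e^{-ru})\) vanishes at \(u=0\), we obtain (\ref{Mass}). In particular \(K\) is the support of \(\mu\).
\end{proof}

\begin{remark}
In the variable \(z=r(w-1)\) the equation of \(\Sigma\) becomes
\[|ze^{1-z}|=re^{r+1}.\]
Hence for \(r=r_0\) the zeros approach the image of the classical Szeg\H{o} curve of \cite{Sz}. For every \(r<1\) the curve \(\Sigma\) has a corner of interior angle \((1-r)\pi\) at the origin, since \(\arg(u+iv(u))\to\pi/2\) as \(u\to0\).
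\end{remark}

Our final theorem counts the real zeros, with multiplicities.

\begin{theorem}[Number of real zeros]\label{Count}
Let \(N_n\) be the number of real zeros of \(F_n\). If \(0<r\le r_0\), then \(N_n\) is bounded. If \(r_0<r<1\), then, with \(L_n\) from (\ref{L}),
\[N_n=\frac1\pi\big(nf(\varphi_c)+L_n\tan\varphi_c\big)+O(1).\]
If \(r\ge1\), then \(N_n=n-o(n)\).
\end{theorem}

\begin{proof}
For \(r\ge1\) it suffices to count the sign changes in (\ref{PR}), since \(f\) increases from \(0\) to \(\pi\). Let \(r<1\). There are no negative zeros. By Lemma \ref{Hard} and Theorem \ref{WA}, for each fixed \(\delta>0\) the number of zeros of \(F_n(n^rx)\) in \([0,x_c-\delta]\) is bounded.

We also need the behavior near \(x^\ast\). For the path of Lemma \ref{Path} at \(x^\ast\), formula (\ref{St}) and Theorem \ref{CFU} give
\begin{align}\nonumber
I_n(x)={}&(-1)^nn^{\frac16-\frac r2-\nu}e^{n\xi}\Big\{\big(p+O(n^{-1})\big)\Ai(n^{2/3}\zeta)+O(n^{-1/3})\Ai'(n^{2/3}\zeta)\Big\}\\\label{Airy}
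&+O\big(e^{n(U(x^\ast)-c)}\big),
\end{align}
with \(p(x^\ast)>0\). Comparing critical values we find \(U=\xi\) and \(f(\varphi)=\frac23|\zeta|^{3/2}\) for \(x=\rho(\varphi)<x^\ast\), and \(U=\xi-\frac23\zeta^{3/2}\) for \(x\ge x^\ast\).

\emph{The case \(r<r_0\).} Here \(x_c>x^\ast\), and by Theorem \ref{WA} only a small disc around \(x_c\) remains to be examined. There \(I_n=A_n(w(x))(1+o(1))\) and \(J_n=B_n(\kappa+o(1))\), by Lemma \ref{Cut} and \(U(x_c)=0\). Both functions are holomorphic, and they are real for real \(x\). By (\ref{Der}) and Cauchy's estimate, the logarithmic derivative of \(I_n/J_n\) is \(nw(x)/x+O(1)\) on a smaller disc. For large \(n\) this is positive on the real diameter. So the equation \(I_n/J_n=-1\) has at most one real solution there, and that solution is simple.

\emph{The case \(r=r_0\).} Now \(x_c=x^\ast\), and again \(J_n=B_n(\kappa+o(1))\) near this point. Let \(\delta\) be small. On \([x^\ast-\delta,x^\ast]\) formula (\ref{Airy}) gives \(|I_n|\le n^Ce^{nU}\). For \(s\ge0\) we have
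\[\Ai(s)\asymp(1+s)^{-1/4}e^{-\frac23s^{3/2}},\qquad|\Ai'(s)|\le C(1+s)^{1/2}\Ai(s).\]
So on \([x^\ast,x^\ast+\delta]\) the first term of (\ref{Airy}) dominates, and \(|I_n|\ge n^{-C}e^{nU}\). Along the real axis \(U(x^\ast)=0\) and \(U'(x^\ast)=\xi'(x^\ast)=w^\ast/x^\ast>0\). Hence the real zeros near \(x^\ast\) satisfy \(|x-x^\ast|\le C(\log n)/n\). On the disc of twice this radius \(n^{2/3}\zeta\to0\), so the braces in (\ref{Airy}) tend to \(p(x^\ast)\Ai(0)\ne0\). By Cauchy's estimate the logarithmic derivative of \(I_n/J_n\) is \(n(\xi'(x^\ast)+o(1))\) on the smaller disc, and we conclude as before.

\emph{The case \(r_0<r<1\).} Here \(U'(x_c)>0\). We define \(x_n=\rho(\varphi_n)\) near \(x_c\) by \(nU(x_n)=-L_n\). By (\ref{Der}) we have \(df/dU=-\tan\varphi\), and so
\[nf(\varphi_n)=nf(\varphi_c)+L_n\tan\varphi_c+o(1).\]
Thus we have to show that \(N_n=nf(\varphi_n)/\pi+O(1)\).

Fix a large constant \(M\). By (\ref{Inner}) and (\ref{L}) we have \(|F_n(n^rx)/B_n(x)|\ge|\kappa|/2\) on \([x_c-\delta,x_n-M/n]\). The same quotient is bounded on every disc of radius \(O(1/n)\) around \(x_n\). Let \(x_n'=x_n+O(1/n)\) be the first point to the right of \(x_n+M/n\) at which the cosine in (\ref{PR}) equals \(\pm1\). Jensen's formula, centered at \(x_n-M/n\), shows that \([x_n-M/n,x_n']\) contains \(O(1)\) zeros. It remains to count the zeros to the right of \(x_n'\).

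On \([x_n',x^\ast-\delta]\), formulae (\ref{Inner}) and (\ref{L}) give (\ref{PR}) with an error of modulus less than \(1/2\) in place of \(o(1)\). So there is a zero between any two consecutive extrema of the cosine. On \([x^\ast-\delta,x^\ast]\) the term \(J_n\) is exponentially negligible, because \(U(x^\ast)>0\). By (\ref{Airy}) the polynomial alternates in sign at the points where \(\Ai'(n^{2/3}\zeta)=0\). The function \(\Ai'\) has \(\frac2{3\pi}s^{3/2}+O(1)\) zeros in \([-s,0]\), and \(\frac23|\zeta|^{3/2}=f\). Together the two intervals therefore contain at least \(nf(\varphi_n)/\pi-O(1)\) zeros.

For the upper bound we apply the argument principle to the rectangle \(x_n'\le\Re x\le2x^\ast\), \(|\Im x|\le1\), which for large \(n\) contains all remaining real zeros. Consider \(x=x_n'-i\eta\) with \(0\le\eta\le\delta\). The quotient \(Q=A_n(w_-)/A_n(w_+)\) equals \(1\) at \(\eta=0\), and by (\ref{Der})
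\[\frac d{d\eta}\log Q=-in\,\frac{w_--w_+}x+O(1)=-\frac{2n\,\Im w_+(x_c)}{x_c}\big(1+O(\delta)+o(1)\big).\]
Hence \(Q=e^{-z}\) with \(|\Im z|\le\Re z\), which implies \(|Q|\le1\) and \(\Re(1+Q)\ge1-e^{-\pi/2}>\frac34\). By Lemma \ref{Map} the function \(U\) increases with \(|\Im x|\) on vertical lines, so \(|B_n/A_n(w_+)|\le Ce^{-cM}\) on this segment. By (\ref{Inner}) the quotient \(F_n(n^rx)/A_n(w(x))\) therefore has positive real part on the segment and on its mirror image. On the rest of the boundary it tends to \(1\). Consequently the argument of \(F_n(n^rx)\) increases along the boundary by the same amount as that of \(A_n(w(x))\), up to \(O(1)\). Since \(\Im\Psi(w_\pm)=\mp f\), this amount is \(2nf(\varphi_n)+O(1)\). So the rectangle contains \(nf(\varphi_n)/\pi+O(1)\) zeros, which completes the proof.
\end{proof}

\begin{remark}
For \(r=\frac12\) the number \(s=\cos\varphi_c\) is the positive root of \(s(1+2s)=\log(2+2s)\). Numerically \(s\approx0.541\) and \(f(\varphi_c)/\pi\approx0.2\). Thus, in the limit, about four fifths of the zeros of \(\sum_k\binom nk(-x)^k/\sqrt{k!}\) are nonreal, although every moment of the rescaled zeros converges to that of the distribution \(\mu_{1/2}\) on the positive axis.
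\end{remark}

\end{document}
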